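\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.92in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\Rot}{\mathrm{Rot}}
\newcommand{\parP}{{\oplus}\mathsf{P}}
\newcommand{\parSAT}{{\oplus}\mathrm{SAT}}
\newcommand{\Ppoly}{\mathsf{P}/\mathsf{poly}}

\title{Efficient universality of parametric Coupling Flows:\\ the role of the second padded zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling flows approximate parametric diffeomorphisms, derivatives included, once the input is padded with a single zero. We determine when they do so efficiently, that is, with polynomial overhead over unconstrained neural networks. Two zeros always suffice: if a parametric diffeomorphism and its inverse have polynomial-size network approximations, then affine coupling flows with two padded zeros approximate it in $C^k$-norm with size polynomial in its complexity, in the dimensions and in $\log(1/\epsilon)$. With one zero, in fixed dimension $d\ge3$ and for $k\ge1$, there is exactly one obstruction: the lift of the Jacobian to the spin group must also have small networks. We construct an explicit twist map whose lift encodes $\parSAT$. Hence flows with one zero are efficiently $C^k$-universal if and only if $\parP\subseteq\Ppoly$. Unless the polynomial hierarchy collapses, the least sufficient padding is two.
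\end{abstract}

\section{Introduction}

Coupling flows \cite{Dinh} are neural networks that are invertible by design. Each layer changes some coordinates by an amount computed from the others. Teshima et al.\ \cite{Teshima} showed that this restriction is compatible with universal approximation of diffeomorphisms. Lyu et al.\ \cite{Lyu} treated derivatives, and families $f_y$ that depend on a context $y$, using affine couplings and a single zero-padding. Their motivation was surrogate modeling, where the sensitivity of the output to the input has to be correct.

Universality does not say what the restriction costs. Suppose that ordinary networks of modest size compute $f_y$ and $f_y^{-1}$. Does a coupling flow of comparable size compute $f_y$? The proof in \cite{Lyu} cuts an isotopy into near-identity steps, so its flows grow with the length of the isotopy. Deep networks can have derivatives exponential in their size, and the number of steps is then exponential too.

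There is an easy answer if we pad with $d$ zeros, where $d$ is the dimension. Bennett's method from reversible computing \cite{Bennett} uses the two couplings
\begin{equation}\label{bennett}
(x,0)\longmapsto(x,f_y(x))\longmapsto(0,f_y(x)).
\end{equation}
This stores the input and the output side by side. With a bounded number of zeros, the flow must instead overwrite $x$ with $f_y(x)$ almost in place, while remaining smooth and injective. We determine how many zeros this takes.

We prove three results:
\begin{itemize}
\item Two zeros suffice for polynomial overhead, whatever the dimensions of the data and of the context (Thm.~\ref{two}).
\item In fixed dimension $d\ge3$, we characterize the targets for which one zero suffices. The only extra requirement is that one sign, the spin lift of the Jacobian, be easy to compute (Thm.~\ref{one}).
\item For a variant of the ``Taiji'' map of \cite{Lyu}, this sign is $\parP$-hard. Efficient universality with one zero turns out to be equivalent to $\parP\subseteq\Ppoly$ (Thm.~\ref{hard} and Cor.~\ref{threshold}).
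\end{itemize}

\section{Preliminary}

All objects depend on an index $n$, which we usually suppress. The dimensions $m\ge0$ and $d\ge2$ may grow polynomially with $n$ unless they are said to be fixed. We write $\poly$ for an unspecified polynomial, which may depend on the derivative order $k$. A positive number is \emph{moderate} if it lies between $2^{-\poly(n)}$ and $2^{\poly(n)}$.

Vectors are columns with the Euclidean norm, and matrices carry the operator norm. In any dimension, $K_\ell$ is the cube with sides $[-2^\ell,2^\ell]$. The norm $\|g\|_{C^k(K)}$ is the largest absolute value on $K$ of a partial derivative of order at most $k$. We use the smooth step $\varsigma$ that equals $0$ for $t\le0$, $1$ for $t\ge1$, and $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. The cutoff $\beta(t)=\varsigma(2-t)$ equals $1$ for $t\le1$ and $0$ for $t\ge2$.

\subsection{Feasible parametric diffeomorphisms}

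{\bf Networks.} A network is a feedforward graph. Each unit applies $\varrho(t)=1/(1+e^{-t})$ to a rational affine combination of the inputs and of earlier units, and the outputs are such affine combinations. Its \emph{size} is the number of bits in its description.

\begin{defi}(Feasible maps.)
A sequence $g=(g_n)$ of smooth maps between Euclidean spaces of polynomial dimension is feasible if, for every $k$ and all $n,\ell$, some network of size $\poly(n+\ell)$ is within $2^{-\ell}$ of $g_n$ in $C^k(K_\ell)$.
\end{defi}

Every sequence of polynomial-size networks is feasible. By Lem.~\ref{circuits}, a map is feasible exactly when its derivatives are at most exponentially large and polynomial-size Boolean circuits compute its digits.

{\bf Parametric diffeomorphisms.} These are smooth maps $(y,x)\mapsto f_y(x)$ from $\R^m\times\R^d$ to $\R^d$ such that each $f_y$ is a diffeomorphism. Compositions and inverses are taken for each $y$ separately. We assume that orientation is preserved, which loses nothing because a reflection is an admissible layer. A parametric diffeomorphism is \emph{feasible} if both $f_y(x)$ and $f_y^{-1}(x)$ are feasible functions of $(y,x)$.

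{\bf The spin lift.} Fix $h\ge2$. For a matrix $A\in\GL_h^+$, that is, of positive determinant, let $Q(A)\in\mathrm{SO}(h)$ be the Gram--Schmidt orthonormalization of its columns. The group $\Spin(h)$ lies in the Clifford algebra $\R^{2^h}$ and covers $\mathrm{SO}(h)$ twice. For $h=3$ it is the group of unit quaternions. The rotation $\Rot(\theta)$ of a coordinate plane is covered by
\begin{equation}\label{half}
\pm\left(\cos\tfrac\theta2+\sin\tfrac\theta2\,\mathbf{b}\right),
\end{equation}
where $\mathbf b$ is a unit bivector of that plane. Since $\R^{m+d}$ is simply connected, $Q(D_xf)$ has a smooth lift
\[
q_f:\R^{m+d}\to\Spin(d),
\]
unique up to a global sign. At each point the Jacobian determines the pair $\pm q_f$, so the lift carries one further bit.

\subsection{Padded flows and efficient universality}

{\bf Flows.} A \emph{layer} on $\R^{d+p}$ is either a constant invertible linear map or a single-coordinate affine coupling
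\[
z_i\longmapsto z_i\,e^{\sigma}+\tau ,
\]
where the \emph{conditioners} $\sigma,\tau$ are functions of $y$ and of the coordinates other than $z_i$. A flow is a composition of layers. This is the parametric model of \cite{Lyu}. In a \emph{neural flow} the matrices are rational and the conditioners are networks. Padding with $p$ zeros means using $\pi\circ G_y\circ\iota$, where $\iota(x)=(x,0)$ and $\pi$ discards the last $p$ coordinates.

A neural flow has \emph{size at most $S$} on a set of inputs if it is described by $S$ bits and $|\sigma|\le S$ at all states reached from that set. The second condition only excludes doubly exponential scale factors.

\begin{defi}(Efficient universality.)
We say that $f$ has efficient $C^k$ flows with $p$ zeros if, for all $n,\ell$, there is a neural flow $G$ on $\R^{d+p}$ of size $\poly(n+\ell)$ on $K_\ell$ such that
\[
\|\pi\circ G\circ\iota-f\|_{C^k(K_\ell)}\le2^{-\ell},
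\]
with derivatives taken in both $y$ and $x$. Flows with $p$ zeros are efficiently $C^k$-universal if this holds for every feasible parametric diffeomorphism.
\end{defi}

{\bf Complexity classes.} The problem $\parSAT$ asks whether a Boolean formula has an odd number of satisfying assignments. It is complete for the class $\parP$, as is the same problem for circuits. The class $\Ppoly$ consists of the problems with polynomial-size circuits. If $\parP\subseteq\Ppoly$, then $\mathsf{NP}\subseteq\Ppoly$ by \cite{VV}, and the polynomial hierarchy collapses by \cite{KL}.

\subsection{Related works}

{\bf Universality.} Approximation of diffeomorphisms is studied in \cite{Teshima,Lyu,Ishikawa}, and approximation of distributions in \cite{Koehler,Draxler}. These theorems do not bound the size of a flow by a polynomial in the network complexity of its target. We know of no earlier bound of that kind, for general targets, with less padding than in \eqref{bennett}.

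{\bf Quantitative results.} Koehler, Mehta and Risteski \cite{Koehler} represent linear maps with a constant number of couplings, and prove a depth lower bound for flows with few neurons per layer. Lui, Xu and Zhang \cite{Lui} obtain $C^1$ rates for spline couplings on the square, at a depth that depends on $C^2$ and Jacobian bounds for the target. Geshkovski and Ruiz-Balet \cite{GRB} construct conditional continuous flows, using at best about $\epsilon^{-d}$ switches in general and about $\epsilon^{-2}$ under Sobolev assumptions. Pareek and Risteski \cite{Pareek} prove conditional lower bounds for encoders of generators that are hard to invert. Our hard target is easy in both directions.

{\bf Borrowed tools.} Lem.~\ref{nearid} is a quantitative form of two arguments of \cite{Lyu}. Fragmentation and displacement of supports are standard for diffeomorphism groups \cite{BIP}, and our reduction to compact support follows Palais \cite{Palais}. Vaserstein \cite{Vaserstein} factored matrix-valued functions into elementary matrices, without regard to computational cost. Chou and Ko \cite{ChouKo} showed that winding numbers of polynomial-time curves encode counting problems, and Section~\ref{taiji} uses the same kind of encoding.

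\section{Main results}

Section~\ref{sec-two} gives the construction with two zeros, and Section~\ref{sec-one} identifies what changes with one. We outline the arguments here and give complete proofs in Appendix~\ref{proofs}.

\subsection{Two padded zeros}\label{sec-two}

\begin{theorem}\label{two}
For every $k$, every feasible parametric diffeomorphism $f$ has efficient $C^k$ flows with two zeros. The flows have $O(d(m+d))$ layers, with an absolute implied constant. Up to the error $2^{-\ell}$, they return the padded coordinates to zero and, when run backwards, compute $f^{-1}$ on the image of $K_\ell$.
\end{theorem}

\begin{proof}[Outline of proof]
We first represent $f$ exactly with feasible conditioners, and then replace these by networks.

1) We reduce to compact support. If a shear $T$ pushes the domain off the support, then $f=(fT^{-1}f^{-1})T$ on the domain. We split $T$ into $m+d$ shears $T_c$, each supported on exponentially many disjoint thin tubes.

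2) After a near-identity correction, $f$ is affine on every cross-section of these tubes.

3) One padded coordinate stores both the number of a tube and the position along it. With this information all the bent tubes are straightened at once, $T_c^{-1}$ is applied, and the straightening is undone (Prop.~\ref{compact}).

4) Straightening requires row reduction of a path of $(d+1)\times(d-1)$ matrices, in which the other zero supplies the last row. While one row is being replaced, the rest form a $d\times(d-1)$ matrix. Such matrices lose rank in codimension two, which a generic path avoids. A single random choice therefore works along all the tubes (Lem.~\ref{frames}).
\end{proof}

\begin{remark}
No isotopy is subdivided. In particular we do not need the group of compactly supported diffeomorphisms to be connected, a property that is invoked in \cite{Lyu} but fails for $\R^6$ \cite{Milnor}.
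\end{remark}

\subsection{One padded zero}\label{sec-one}

With one zero, the matrices in step 4 lose rank in codimension one, and general position no longer helps. The next theorem says exactly what is needed in its place.

\begin{theorem}\label{one}
Fix $d\ge3$ and let $f$ be a feasible parametric diffeomorphism. The following are equivalent:
\begin{enumerate}
\item[(a)] $f$ has efficient $C^1$ flows with one zero;
\item[(b)] $f$ has efficient $C^k$ flows with one zero for every $k$;
\item[(c)] the spin lift $q_f$ is feasible.
\end{enumerate}
\end{theorem}

For (c)$\Rightarrow$(b), general position still handles all columns but one and leaves a plane rotation by an angle $\theta$. By \eqref{half}, the spin lift provides the cosine and sine of $\theta/2$. This lets us write the rotation as two reflections, which a flow can perform. The implication (a)$\Rightarrow$(c) rests on the following fact.

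\begin{prop}(A flow reveals the lift.)\label{read}
Fix $d\ge2$. Let $f$ be a feasible parametric diffeomorphism, and let $X\subseteq K_\ell$ be connected. Suppose that a neural flow $G$ on $\R^{d+1}$ has size at most $S$ on $X$ and satisfies
\[
\big\|D_x(\pi\circ G\circ\iota)\,(D_xf)^{-1}-I\big\|\le\tfrac12\quad\text{on }X.
\]
Then a Boolean circuit of size $\poly(S+n+\ell)$ computes $q_f$ to within $1/2$ on $X\cap2^{-\ell}\Z^{m+d}$.
\end{prop}

Nothing is assumed here about the discarded output coordinate.

\section{A hard ``Taiji'' diffeomorphism}\label{taiji}

The test map of \cite{Lyu} rotates the plane by an angle that depends on the radius and on a scalar context. It is learned there with one padded zero. A different choice of angle defeats this architecture.

\begin{theorem}\label{hard}
Fix $d\ge2$ and $m\ge0$ with $m+d\ge3$. There is an explicit feasible parametric diffeomorphism $f$, equal to the identity for $|(y,x)|\ge2$, with the following property. Suppose that a neural flow with at most one zero has size $S$ on $K_0$, and that its Jacobian in $x$ is within $1/2$ of $D_xf$ on $K_0$. Then $\parSAT$ on $n$-bit instances has circuits of size $\poly(S+n)$.
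\end{theorem}

\begin{proof}
Write an integer $0\le i<4^n$ as $i=2^n\alpha+w$ with $0\le\alpha,w<2^n$. Put $\phi(i)=1$ if $\alpha$ encodes a formula and $w$ is a satisfying assignment with all unused bits zero. Put $\phi(i)=0$ otherwise. Define
\[
\theta(s)=2\pi\sum_{0\le i<4^n}\phi(i)\,\varsigma(4^ns-i).
\]
At each $s$, all terms but at most one are multiples of $2\pi$. One evaluation of $\phi$ thus determines $\Rot(\theta(s))$, and this matrix is feasible by Lem.~\ref{circuits}.

Let $\xi=(y,x)$, and let $s$ be a coordinate of $\xi$ other than $x_1,x_2$. Let $f$ rotate $(x_1,x_2)$ by the angle $\theta\big(s\,\beta(|\xi|^2)\big)$. The rotation preserves $s$ and $|\xi|$, so its inverse is the opposite rotation. Hence $f$ is a feasible parametric diffeomorphism with the stated support.

On the segment $X=\{0\le s\le1\}$ of the $s$-axis we have $D_xf=\Rot(\theta(s))\oplus I$. This matrix is orthogonal, so Prop.~\ref{read} applies with $\ell=n$. (An unpadded flow is first given an idle coordinate.) Normalize $q_f(0)=1$. By \eqref{half}, at $s=2^{-n}\alpha$,
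\[
q_f=(-1)^{\sum_{i<2^n\alpha}\phi(i)}.
\]
The values for $\alpha$ and $\alpha+1$ differ exactly when the formula $\alpha$ has an odd number of satisfying assignments.
\end{proof}

\begin{cor}\label{threshold}
Fix $d\ge3$, $m\ge0$ and $k\ge1$. Flows with one zero are efficiently $C^k$-universal if and only if $\parP\subseteq\Ppoly$. Unless the polynomial hierarchy collapses, the least number of zeros that gives efficient $C^k$-universality is two.
\end{cor}

\begin{proof}
Necessity of the inclusion follows from Thm.~\ref{hard}. If the inclusion holds, every $q_f$ is feasible by Lem.~\ref{lifts}(b), and Thm.~\ref{one} applies. The last statement follows from Thms.~\ref{two} and \ref{hard}.
\end{proof}

\begin{remark}
The lower bound uses two properties of a layer. Its Jacobian is computable in polynomial time, and the segment from $I$ to that Jacobian consists of matrices with at most exponentially large inverses. It therefore also covers monotone autoregressive layers, spline couplings and contractive residual blocks that obey such bounds. By Cor.~\ref{threshold}, an unconditional version would prove $\parP\not\subseteq\Ppoly$.
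\end{remark}

\section{Conclusion}

With two padded zeros, coupling flows are within a polynomial of unconstrained networks on every parametric diffeomorphism that such networks can compute in both directions. With one zero they must also compute the spin lift, which can be $\parP$-hard.

These results concern representation. The weights have polynomially many bits, the hard target has exponentially large derivatives, and we make no claim about training. We leave open whether the lower bound persists in the uniform norm, and whether a feasible spin lift suffices without any padding.

\appendix

\section{Feasible maps and Boolean circuits}

\begin{lemma}(Compositions.)\label{compose}
Let $F=g_s\circ\dots\circ g_1$, with all dimensions at most $a$. Suppose that the derivatives of each $g_i$ of orders $1,\dots,k+1$ are bounded by $\Lambda\ge1$ within distance $1$ of the points reached from a set $K$. There is $\Gamma=(2a\Lambda)^{O_k(s)}$ that bounds the same derivatives of $F$ on $K$, and such that changing each $g_i$ by at most $\epsilon\le1/\Gamma$ in $C^k$ on those neighborhoods changes $F$ by at most $\Gamma\epsilon$ in $C^k(K)$.
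\end{lemma}

\begin{proof}
Suppose the $r$-th derivatives of a map are at most $M^r$ for $1\le r\le k+1$. By the chain rule, those of its composition with $g_i$ are at most $(C_ka^{k+1}\Lambda M)^r$. Induction gives the first claim, and a bound of the same form up to order $k$ for the perturbed maps. For the second claim, replace the maps one at a time, starting with $g_1$, and apply the mean value theorem to the derivatives of the unperturbed outer part. The bound on $\epsilon$ keeps all states in the given neighborhoods.
\end{proof}

{\bf Shifted grids.} We use the covering of Ostrand \cite{Ostrand}. Let $\delta\le1$ be a power of $2$ and put $\gamma=\delta/(10(a+1))$. For each \emph{color} $c\in\{0,\dots,a\}$, tile $\R^a$ by cubical \emph{cells} with vertices in $\delta\Z^a+\frac{c\delta}{a+1}(1,\dots,1)$. Let $Z_c^i$ be the set of points at distance at least $i\gamma$ from the walls of these cells. Each of the $a$ coordinates of a point is closer than $5\gamma$ to the walls of at most one color. Hence the sets $Z_c^5$ cover $\R^a$.

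For $1\le i\le4$ choose $\kappa_c^i:\R^a\to[0,1]$ equal to $1$ on $Z_c^{i+1}$ and to $0$ outside $Z_c^i$. We take a product over the coordinates $\xi_j$, each factor being $\varsigma$ applied to an affine function of $\cos\big(2\pi(\xi_j/\delta-c/(a+1))\big)$. Put
\[
\chi_c=\kappa_c^4\prod_{c'<c}(1-\kappa_{c'}^4).
\]
Then $\sum_c\chi_c=1$, and $\chi_c$ vanishes outside $Z_c^4$. For each fixed $r$, the $r$-th derivatives of all these functions are at most $\poly(a)\,\delta^{-r}$.

The next lemma adapts bit extraction \cite{BMM} and circuit simulation (see \cite{Vardi}) to the $C^k$-norm.

\begin{lemma}\label{circuits}
A sequence $g$ of smooth maps on $\R^a$, with polynomial dimensions, is feasible if and only if
\begin{enumerate}
\item[(i)] $\|g\|_{C^k(K_\ell)}\le2^{\poly(n+\ell)}$ for each $k$, and
\item[(ii)] Boolean circuits of size $\poly(n+\ell)$ compute $g$ to within $2^{-\ell}$ on $K_\ell\cap2^{-\ell}\Z^a$.
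\end{enumerate}
\end{lemma}

\begin{proof}
By Lem.~\ref{compose}, a network of size $S$ has derivatives at most $2^{\poly(S)}$ and can be evaluated with polynomial working precision. So feasibility implies (i) and (ii).

Conversely, fix $k$. In this proof only, let $\varsigma$ be a monotone spline step of class $C^{k+1}$, a linear combination of functions $(t-t_i)_+^{k+2}$. We first use circuits with real constants and the gates $+,\times,\varsigma,\cos$. On $Z_c^3\cap K_{\ell+1}$, bisection finds the binary address of the cell exactly: each bit is $\varsigma$ of an affine function of one coordinate and of the earlier bits, with transition width $\gamma$. Boolean gates are simulated by $1-b_1b_2$. All these values lie in $[0,1]$ for every input.

By (i), (ii) and finite differences, a Boolean circuit computes from the address the Taylor coefficients of $g$ at the center of the cell, up to order $k$ and to within $\delta^{k+1}$. There are polynomially many coefficients. Evaluating the Taylor polynomial gives a function $P_c$ such that, on $Z_c^4\cap K_\ell$, the $r$-th derivatives of $P_c-g$ are at most $2^{\poly(n+\ell)}\delta^{k+1-r}$ for $r\le k$. Therefore
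\[
\Big\|\sum_c\chi_cP_c-g\Big\|_{C^k(K_\ell)}=\Big\|\sum_c\chi_c(P_c-g)\Big\|_{C^k(K_\ell)}\le2^{\poly(n+\ell)}\delta .
\]
Some $\delta=2^{-\poly(n+\ell)}$ makes this less than $2^{-\ell-1}$. The circuit has polynomial size, and all its values are at most $2^{\poly(n+\ell)}$.

By Lem.~\ref{compose}, it remains to approximate each gate to within $\epsilon$ in $C^k([-1/\epsilon,1/\epsilon])$ by a network with dyadic weights and size $\poly(\log(1/\epsilon))$. For $t^2$ use
\[
\frac{\varrho(1+\eta t)-2\varrho(1)+\varrho(1-\eta t)}{\eta^2\varrho''(1)}
\]
with $\eta$ a fixed power of $\epsilon$, and round the constants. Products follow by polarization. The function $t^{k+2}\varrho(t/\eta)$ is within $O_k(\eta^2)$ of $t_+^{k+2}$ in $C^k(\R)$. For $\cos t$, evaluate a Taylor polynomial at $2^{-j}t\in[-1,1]$ and apply $u\mapsto2u^2-1$ a total of $j$ times.
\end{proof}

Conditions (i) and (ii) are preserved by a bounded number of compositions, by partial derivatives, and by sums, products and determinants of polynomial size. They are preserved by reciprocals, square roots and logarithms of functions with a moderate lower bound. They also hold for a smooth map defined cell by cell, if one circuit evaluates it from the address of the cell and the derivative bounds are uniform. Real constants of moderately bounded size are feasible, since their digits can be built into the circuits. We use these facts freely.

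\section{Proofs}\label{proofs}

\subsection{Computing lifts}

Here $h\ge2$ is fixed. The set
\[
\widetilde{\GL}_h=\{(A,q)\in\GL_h^+\times\Spin(h): q\text{ covers }Q(A)\}
\]
is a connected double cover of $\GL_h^+$, and hence a group with identity $(I,1)$. A point of it is specified by $A$ and one bit, which tells whether $q$ is lexicographically larger than $-q$.

\begin{lemma}\label{bits}
For points with rational matrices, products, inverses and path lifting along a straight segment contained in $\GL_h^+$ are computable in polynomial time.
\end{lemma}

\begin{proof}
Semialgebraic sets defined over $\mathbb Q$ are closed under projection, and they have finitely many connected components, each of the same kind \cite{BPR}. The graph of multiplication is open and closed in the set of triples whose matrices satisfy $A_1A_2=A_3$, and similarly for inversion. The graph of path lifting is open and closed in the set of pairs whose matrices span a segment in $\GL_h^+$. All three graphs are therefore semialgebraic over $\mathbb Q$. After the variables $q$ are eliminated, the output bit depends only on the input bits and on the signs of a fixed finite list of rational polynomials in the matrix entries.
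\end{proof}

We also apply this lemma to polynomially many real matrices known to high precision. In each application the matrices, their partial products and the segments involved have norms and inverse norms at most $2^{\poly}$. The Lipschitz constant of $Q$ near them obeys a bound of the same form. Rounding to polynomially many bits therefore changes the final $q$ by less than $1/10$.

A \emph{field} is a feasible map $A:\R^a\to\GL_h^+$ whose pointwise inverse is feasible. It is \emph{liftable} if a continuous lift $q$ of $Q(A)$ is feasible. The lift always satisfies (i). The pair $\pm q$ is computable to any precision, since the local inverses of the covering are algebraic. Thus $A$ is liftable as soon as polynomial-size circuits compute $q$ to within $1/2$.

Call a field \emph{direct} if the segments from $I$ to $A(\xi)$, for $\xi\in K_\ell$, consist of matrices with inverses bounded by $2^{\poly(n+\ell)}$. Examples are fields that are triangular with positive diagonal, or positive definite, or within $1/2$ of $I$. So are fields that differ from $I$ in only one row and have positive diagonal. Conjugation by a constant matrix with moderate norm and inverse norm preserves directness.

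\begin{lemma}\label{lifts}
(a) Constant fields and direct fields are liftable. Liftability is preserved by products, inverses and feasible substitutions of the variable.

(b) If $\parP\subseteq\Ppoly$, every field is liftable.
\end{lemma}

\begin{proof}
(a) Lifting the segment from $I$ gives a continuous lift of a direct field. Products and inverses of continuous lifts are continuous lifts. Lem.~\ref{bits} computes them all. Constants and substitutions are immediate.

(b) Divide the segment from $0$ to $\xi\in K_\ell$ into $2^{\poly(n+\ell)}$ equal steps, and round $A$ at the division points. If both are done finely enough, the resulting polygon is so close to the true path that their lifts stay within $1/10$. Path lifting along an edge either keeps or flips the bit. A polynomial-size circuit decides which, given $\xi$ and the number of the edge. The final bit is determined by the parity of the number of flips, which is an instance of a problem in $\parP$.
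\end{proof}

\begin{proof}[Proof of Prop.~\ref{read}]
For $(y,x)\in X$, let $M$ be the full Jacobian of $G_y$ at $(x,0)$. After negating the discarded output if necessary, $\det M>0$. Moving the constant layers to the left gives $M=WJ_s\cdots J_1$. Here $W$ is constant, $s\le S$, and each $J_i$ is a constant conjugate of the Jacobian of a coupling.

Networks grow at most linearly and $|\sigma|\le S$, so all states are bounded by $2^{\poly(S+\ell)}$. The same kind of bound holds for the matrices on the segments from $I$ to $J_i$ and for their inverses. The $J_i$ can be evaluated in polynomial time. Lift each $J_i$ along its segment, choose one lift of $W$, and multiply. By Lem.~\ref{bits}, this computes a lift of $M$ that is continuous on $X$.

Let $A=D_x(\pi\circ G\circ\iota)$ be the upper left block of $M$. The hypothesis gives $\det A>0$ and $\|A^{-1}\|\le2\|(D_xf)^{-1}\|$. We have
\[
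M=\begin{pmatrix}A&b\\c&*\end{pmatrix}
=\begin{pmatrix}I&0\\cA^{-1}&\mu\end{pmatrix}
\begin{pmatrix}A(D_xf)^{-1}&0\\0&1\end{pmatrix}
\begin{pmatrix}D_xf&0\\0&1\end{pmatrix}
\begin{pmatrix}I&A^{-1}b\\0&1\end{pmatrix}.
\]
Since there is only one padded coordinate, $\mu=\det M/\det A$ is a positive number. The first, second and fourth factors can therefore be lifted along segments from $I$, on which the inverses are at most $2^{\poly(S+n+\ell)}$. Dividing them out gives a computable continuous lift of $D_xf\oplus1$. Under the inclusion $\Spin(d)\subset\Spin(d+1)$ it equals $\pm q_f$. The sign is constant because $X$ is connected, and we build it into the circuit.
\end{proof}

\subsection{Exact realization and near-identity maps}

From now on only contexts $y\in[-1,1]^m$ matter. If $m\ge1$, we replace $y$ by $\beta(|y|^2/m)\,y$ in each target, so that its bounds hold uniformly in $y$.

A constant layer is \emph{tame} if its norm and inverse norm are moderate. A coupling is \emph{tame} if its conditioners are feasible and satisfy $e^{|\sigma|}\le\Lambda$ and $|\tau|\le\Lambda(1+|z|)$ for a moderate $\Lambda$. Inverses of tame layers are tame. We say that $g$ is \emph{$p$-realized} on $X\subseteq\R^d$ if a composition $G$ of polynomially many tame layers on $\R^{d+p}$, with common bounds, satisfies
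\[
G_y(x,0)=(g_y(x),0)\qquad\text{for } y\in[-1,1]^m,\ x\in X .
\]
If $X=\R^d$, then $G^{-1}$ realizes $g^{-1}$.

\begin{lemma}\label{nearid}
Let $N:\R^{m+d}\to\R^d$ be feasible, with $\|D_xN-I\|\le1/2$ everywhere and $N_y(0)$ moderately bounded. Then $N$ is a feasible parametric diffeomorphism, and it is $1$-realized on $\R^d$ by $3d$ layers.
\end{lemma}

\begin{proof}
Put $N^{(i)}(x)=(N_1(x),\dots,N_i(x),x_{i+1},\dots,x_d)$. Then $\|D_xN^{(i)}-I\|\le1/2$, so $N^{(i)}$ is a diffeomorphism with a $2$-Lipschitz inverse. The contraction $x\mapsto x-N^{(i)}(x)+z$ computes the inverse at $z$ in polynomially many steps, and implicit differentiation gives (i). So the inverse is feasible.

Suppose the state is $(z,0)$ with $z=N^{(i-1)}(x)$. Add $N_i(x)$, a feasible function of $z$, to the padded coordinate. Exchange that coordinate with $z_i$, which gives $(N^{(i)}(x),x_i)$. Subtract $x_i$, now a feasible function of the first $d$ coordinates. These three layers are tame. Repeat for $i=1,\dots,d$.
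\end{proof}

\subsection{Row reduction along a path}

A \emph{word} is a product of $O(h)$ feasible functions $\R\to\GL_h$, moderately bounded together with their inverses, each of which is either constant or differs from $I$ in only one row and has positive diagonal. The inverse of a word is a word. For a word $B$, the map $(z,v)\mapsto(B(v)z,v)$ is a composition of $O(h)$ tame layers.

A \emph{frame} is a feasible map $E:\R\to\R^{h\times r}$, with $r\ge1$, for which there is a moderate $\Lambda\ge1$ such that $|E(v)w|\ge|w|/\Lambda$ for all $v,w$, and $E$ is constant on each of $(-\infty,-\Lambda]$ and $[\Lambda,\infty)$. Let $E_0=(\e_1,\dots,\e_r)$.

\begin{lemma}\label{frames}
Let $E$ be a frame, and suppose that either
\begin{enumerate}
\item[(a)] $h=r+2$, or
\item[(b)] $h=r+1\ge3$ is fixed, and $E$ consists of the first $r$ columns of a liftable field $A$.
\end{enumerate}
Then there is a word $B$ with $B(v)E(v)=E_0$ for all $v$, and with $B(v)=B(v')$ whenever $E(v)=E(v')$.
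\end{lemma}

\begin{proof}
(a) Let $U\in\R^{h\times h}$ and $C\in\R^{h\times r}$ have independent standard Gaussian entries. Let $X_i(v)$ take its first $i$ rows from $C$ and its other rows from $UE(v)$. Thus $X_0=UE$ and $X_h=C$. Deleting row $i$ from $X_{i-1}$ or from $X_i$ gives the same $(r+1)\times r$ matrix $Y_i(v)$.

Fix $i$, $v$ and a unit vector $w$. The $r+1$ entries of $Y_i(v)w$ are independent centered Gaussians with standard deviation at least $1/\Lambda$. Hence
\[
\Pr\big(|Y_i(v)w|\le2\eta\big)\le(2\Lambda\eta)^{r+1}.
\]
With probability at least $1/2$, the norms of $U$, $U^{-1}$ and $C$ are at most $\poly(h)$. In that event, the maps $(v,w)\mapsto Y_i(v)w$ are $\Lambda_1$-Lipschitz on $[-\Lambda,\Lambda]\times\mathbb S^{r-1}$, with $\Lambda_1$ moderate. This set has dimension $r$. For $\eta\le1$ it has an $(\eta/\Lambda_1)$-net of at most $\Lambda_2\eta^{-r}$ points, where $\Lambda_2$ is moderate because $r$ is polynomial.

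The probability that $|Y_i(v)w|\le2\eta$ for some $i$ and some net point is at most $h\Lambda_2(2\Lambda)^{r+1}\eta$. A moderate $\eta$ makes this less than $1/2$. We can therefore fix $U$ and $C$, with the norm bounds above, such that
\[
|Y_i(v)w|\ge\eta|w|\qquad\text{for all } i,v,w.
\]

Let $\Delta_i$ be row $i$ of $X_i-X_{i-1}$. The identity
\[
\Delta_i=\big[\Delta_i(Y_i^TY_i)^{-1}Y_i^T\big]\,Y_i
\]
expresses it as a combination of the other rows. The coefficients are feasible, moderately bounded, and depend only on $E(v)$. So $U$ followed by $h$ row additions takes $E(v)$ to $C$. The singular values of $C$ are at least $\eta$, so a tame constant matrix takes $C$ to $E_0$.

(b) Apply (a) to the first $h-2$ columns of $E$, obtaining a word $B_1$. Negating its last row if necessary, we assume $\det B_1>0$. It is then a constant times a product of direct fields, so $B_1A$ is liftable by Lem.~\ref{lifts}(a). The first $h-2$ columns of $B_1A$ are $\e_1,\dots,\e_{h-2}$. Write the last two entries of column $h-1$ as $\rho(\cos\theta,\sin\theta)$, with $\theta$ continuous and $\rho$ between two moderate constants. Then $Q(B_1A)=I\oplus\Rot(\theta)$. By \eqref{half}, the unit vector
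\[
u(v)=\left(0,\cos\tfrac\theta2,\sin\tfrac\theta2\right)^T
\]
is feasible. It is a frame with three rows and one column, so (a) gives a word $V$ with $Vu=\e_1$. Now
\[
1\oplus\Rot(-\theta)=\mathrm{diag}(1,-1,1)\,(I-2uu^T),\qquad
I-2uu^T=V^{-1}\big(I-2\e_1u^TV^{-1}\big)V .
\]
The middle factor on the right differs from $I$ only in its first row, where the diagonal entry is $1-2u^Tu=-1$. Up to a constant reflection it is an admissible factor. Hence $1\oplus\Rot(-\theta)$ is a word.

Apply this word to the last three coordinates. Column $h-1$ now ends in $(\rho,0)$. Divide row $h-1$ by $\rho$, and clear the entries above it by row additions. This takes $E$ to $E_0$. The total product depends on $\theta$ only modulo $2\pi$, and hence only on $E(v)$.
\end{proof}

\subsection{Compactly supported targets}

\begin{prop}\label{compact}
Let $f$ be a feasible parametric diffeomorphism with $f_y(x)=x$ for $|x|\ge R$, where $R$ is a moderate integer. Suppose that $p=2$, or that $p=1$, $d\ge3$ is fixed and $q_f$ is feasible. Then $f$ is $p$-realized on the ball $|x|\le R$ by $O(d(m+d))$ layers.
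\end{prop}

\begin{proof}
Write $x=(x',t)\in\R^{d-1}\times\R$. The derivatives of $f^{\pm1}$ of each positive order are moderately bounded everywhere. We use the shifted grids in the variables $(y,x')$, so there are $m+d$ colors. The mesh $\delta$ is chosen in Step 2.

\emph{Step 1: reduction to a conjugated shear.} Put
\[
\alpha_c(y,x')=3R\,\chi_c(y,x')\,\beta(|x'|^2/R^2),\qquad T_c(x)=x+\alpha_c(y,x')\,\e_d .
\]
The product $T$ of these commuting shears is one tame layer. On the ball it is the translation by $3R\e_d$, so $f^{-1}T=T$ there. Consequently, on the ball,
\[
f=(fT^{-1}f^{-1})\circ T=\prod_c\big(fT_c^{-1}f^{-1}\big)\circ T .
\]
Fix $c$. It suffices to realize $fT_c^{-1}f^{-1}$ on all of $\R^d$ by $O(d)$ layers.

\emph{Step 2: linearization across the tubes.} Number the cells of color $c$ that meet $[-1,1]^m\times[-2R,2R]^{d-1}$ lexicographically by $j=1,\dots,J$, and call their centers $(y_j,x_j')$. Let $\kappa$ equal $\kappa_c^1$ on these cells and $0$ elsewhere. The $j$-th \emph{tube} consists of all $(y,x',t)$ such that $(y,x')$ lies in cell $j$ and in $Z_c^2$. Over cell $j$ define
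\[
E_j(t)=D_{x'}f_{y_j}(x_j',t),\qquad P_y(x)=f_y(x_j',t)+E_j(t)(x'-x_j'),
\]
and put $F=f+\kappa(P-f)$. Then $F=P$ on the tubes. For $|t|\ge R$ we have $F_y(x)=x$ and $E_j(t)=E_0$.

Taylor's formula gives $|P-f|\le\Lambda\delta^2$ and $\|D_x(P-f)\|\le\Lambda\delta$, with $\Lambda$ moderate and independent of $\delta$. Also $|\nabla\kappa|\le\poly(n)/\delta$. So for a moderate $\delta$, the same for all colors, the map $N=F\circ f^{-1}$ satisfies $\|D_xN-I\|\le1/2$. The number $J$ is then moderate. By Lem.~\ref{nearid}, $F$ is a feasible parametric diffeomorphism and $N^{\pm1}$ are realized on $\R^d$. Since
\[
fT_c^{-1}f^{-1}=N^{-1}\circ(FT_c^{-1}F^{-1})\circ N,
\]
it remains to realize $FT_c^{-1}F^{-1}$.

\emph{Step 3: straightening all the tubes.} Write points of $\R^{d+p}$ as $(z,v)$, with $z\in\R^h$ and $h=d+p-1$. We regard $\R^d$ as a subspace of $\R^h$. Call the intervals $|v-6Rj|<R$ \emph{windows}, and join the paths $E_j$ into one:
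\[
E(6Rj+t)=E_j(t)\quad(|t|<R),\qquad E=E_0\ \text{ outside the windows}.
\]
This is a frame with $r=d-1$. If $p=2$, case (a) of Lem.~\ref{frames} applies. If $p=1$, join the full Jacobians $D_xf_{y_j}(x_j',t)$ in the same way. The lift $q_f$ is constant on the connected set $|x|\ge R$, so its pieces join into a feasible lift, and case (b) applies.

In either case we obtain a word $B$, which we replace by $B(0)^{-1}B$. Then $BE=E_0$, and $B=I$ outside the windows. Put
\[
b_y(6Rj+t)=(x_j',t)-B(6Rj+t)\,f_y(x_j',t)\quad(|t|<R),
\]
and $b_y=0$ outside the windows. The formula itself vanishes for $R\le|t|\le2R$, so $b$ is smooth and feasible. The map
\[
M_y(z,v)=(B(v)z+b_y(v),\,v)
\]
is a composition of $O(d)$ tame layers, and it is the identity when $v$ is outside the windows.

Let $\psi(t)=\beta(|t|/R)\,t+2R\,(1-\beta(|t|/R))\,\mathrm{sign}(t)$. Thus $\psi(t)=t$ for $|t|\le R$. Otherwise $R\le|\psi(t)|\le2R$, with $|\psi(t)|=2R$ for $|t|\ge2R$. Define
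\[
\omega_y(x)=\kappa(y,x')\,(6Rj+\psi(t))
\]
over cell $j$, and $\omega=0$ elsewhere. Let $W_0$ and $W_1$ be the tame layers that add $\omega_y$ and $\omega_y\circ F_y^{-1}$, evaluated on the first $d$ coordinates, to $v$. Put $H=W_0^{-1}MW_1$. We claim that
\begin{equation}\label{straight}
H_y(F_y(x),0)=(x,0)\qquad\text{whenever $(y,x)$ lies in a tube.}
\end{equation}
Indeed, in tube $j$ the layer $W_1$ sets $v=6Rj+\psi(t)$. If $|t|<R$, then $M$ replaces $z=P_y(x)$ by
\[
(x_j',t)+B(v)E(v)(x'-x_j')=x .
\]
If $|t|\ge R$, then $z=x$ already and $v$ is outside the windows. In both cases $W_0^{-1}$ resets $v$ to zero.

\emph{Step 4: shearing only the tubes.} Let $\nu\in\R^p$ denote the padded coordinates. There is a moderate $\Lambda'\ge1$ such that
\begin{equation}\label{lip}
|H_y^{-1}(\bar x,\nu)-H_y^{-1}(\bar x,0)|\le\Lambda'|\nu|\qquad\text{for $(y,\bar x)$ in a tube and }|\nu|\le1 .
\end{equation}
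To see this, note that $W_0$ preserves the difference of the two points, and that $W_1^{-1}$ has a moderate global Lipschitz constant. If $|\bar t|\ge2R$, both images under $W_0$ have $v$ outside the windows, so $M^{-1}$ fixes them. Otherwise both lie in a ball of moderate radius, on which $M^{-1}$ has a moderate Lipschitz constant.

Enlarge $\Lambda'$ so that $F_y^{-1}$ is $\Lambda'$-Lipschitz, and put $\eta=\gamma/\Lambda'^2$. Consider the tame layer
\[
\Sigma_y(x,\nu)=\big(x-\alpha_c(y,x')\,\beta(2|\nu|^2/\eta^2)\,\e_d,\ \nu\big).
\]
We show that, for $y\in[-1,1]^m$ and every $x$,
\[
H^{-1}\Sigma H\,(F(x),0)=(F(T_c^{-1}x),0),
\]
which finishes the proof.

If $(y,x)$ lies in a tube, so does $(y,T_c^{-1}x)$, and the identity follows from \eqref{straight}. If it lies in no tube, then $T_c^{-1}x=x$, and we must show that $\Sigma$ fixes $(\bar x,\nu)=H(F(x),0)$. Suppose it does not. Then $|\nu|\le\eta$, and $(y,\bar x')$ lies in $Z_c^4$ and in a numbered cell. By \eqref{straight} and \eqref{lip}, $|F(x)-F(\bar x)|\le\Lambda'\eta$, so $|x-\bar x|\le\gamma$. Hence $(y,x')$ lies in $Z_c^3$ and in the same cell. This puts $(y,x)$ in a tube, a contradiction.
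\end{proof}

\subsection{Proofs for Theorems~\ref{two} and \ref{one}}

\begin{proof}[Proof of Thm.~\ref{two}, and of (c)$\Rightarrow$(b) in Thm.~\ref{one}]
Let $p=2$ or $p=1$ respectively. Regard the pair $(n,\ell)$ as the index, with polynomial bounds measured in $n+\ell$, and replace $f$ by $2^{-\ell}f_{2^\ell y}(2^\ell x)$. It suffices to approximate this map on $K_0$ to any prescribed moderate accuracy.

\emph{Reduction to compact support.} Write $A(y)=D_xf_y(0)=Q(y)U(y)$, where $Q(y)$ is a rotation and $U(y)$ is upper triangular with positive diagonal. Both are feasible, by the formulas for Gram--Schmidt in terms of Gram determinants. Define $g$ by
\[
f_y(x)=f_y(0)+Q(y)U(y)g_y(x),
\]
so that $g_y(0)=0$ and $D_xg_y(0)=I$. The translation and $U(y)$ are each $d$ tame layers.

Let $R_1$ be a moderate bound for $|U(y)g_y(x)|$ on $K_0$. On the ball of that radius, $Q(y)x=Q(0)\Theta_y(x)$, where
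\[
\Theta_y(x)=\bar Q\,x,\qquad \bar Q=Q(0)^{-1}Q\big(\beta(|x|^2/R_1^2)\,y\big).
\]
This map rotates each sphere about the origin, so its inverse is explicit and feasible. It is the identity for $|x|\ge2R_1$.

For a small enough moderate $\rho<1$, the map
\[
\hat g_y(x)=x+\beta(|x|^2/\rho^2)\,(g_y(x)-x)
\]
satisfies the hypotheses of Lem.~\ref{nearid}. It agrees with $g$ for $|x|\le\rho$. The radial diffeomorphism
\[
s(x)=\big(1-(1-\rho/d)\,\beta(|x|^2/d)\big)\,x
\]
maps $[-1,1]^d$ into that ball. Its Jacobian is symmetric with eigenvalues at least $\rho/d$, and bisection along rays shows that its inverse is feasible. Hence
\[
g^*=(g\,s^{-1}g^{-1})\circ\hat g\circ s
\]
is a feasible parametric diffeomorphism. It agrees with $g$ on the cube and is the identity outside a ball of moderate radius.

When $p=1$ we must also check the lifts. The fields $D_xf$, $A$ and $Q(y)$ are liftable by hypothesis, and so is $D_xg=A^{-1}D_xf$. The fields $Ds$ and $D_x\hat g$ are direct. Further, $D_x\Theta=\bar Q\,(I+\Omega xx^T)$ with $\Omega$ skew-symmetric. Since $(\Omega xx^T)^2=0$, the second factor is direct. By the chain rule and Lem.~\ref{lifts}(a), $q_{g^*}$ and $q_\Theta$ are feasible.

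Apply Prop.~\ref{compact} to $g^*$ and to $\Theta$, with $R$ large enough to contain their supports and the domains on which we need them. Together with $U(y)$, $Q(0)$ and the translation, this $p$-realizes $f$ on the cube by $O(d(m+d))$ tame layers.

\emph{Substitution of networks.} A tame layer increases $1+|z|$ by at most a moderate factor. All states reached from $K_0$ therefore lie in a ball of moderate radius, near which the layers and their inverses have moderately bounded derivatives up to order $k+1$. So the constant $\Gamma$ of Lem.~\ref{compose} is moderate, for the flow and for its inverse. It suffices to approximate each conditioner in $C^k$, and each constant matrix, to a moderate accuracy. By feasibility this takes polynomial size, and $|\sigma|$ remains polynomially bounded. The exact flow maps $(x,0)$ to $(f_y(x),0)$, so the claims about the padded coordinates and the inverse follow as well.
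\end{proof}

\begin{proof}[End of the proof of Thm.~\ref{one}]
The implication (b)$\Rightarrow$(a) is trivial. Assume (a). On $K_\ell$ we have $\|(D_xf)^{-1}\|\le2^{\poly(n+\ell)}$. A flow of accuracy $2^{-\ell'}$, for a suitable $\ell'=\poly(n+\ell)$, therefore satisfies the hypothesis of Prop.~\ref{read} with $X=K_\ell$. So polynomial-size circuits compute $q_f$ to within $1/2$, and $q_f$ is feasible.
\end{proof}

\end{document}
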